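\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,fullpage}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Es}{\mathsf{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\mW}{\mathbf{W}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mSig}{\mathbf{\Sigma}}
\newcommand{\mOmg}{\mathbf{\Omega}}
\newcommand{\hSig}{\widehat{\mSig}}
\newcommand{\hOmg}{\widehat{\mOmg}}
\newcommand{\hB}{\widehat{\mB}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}

\title{Learning linear structural equation models with feedback and confounding in smoothed polynomial time}
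\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear structural equation models (SEMs) with equal noise variances can be learned efficiently when the graph is acyclic and the noise variables are independent. We study what happens when feedback loops and hidden confounding are allowed. Consider any mixed graph with $p$ nodes, maximum degree $d$, and at most one edge per pair of nodes. Suppose that the edge weights are randomly perturbed and lie below a small constant that does not depend on $p$. We show that a local search, using only second moments of observational data, recovers the graph in polynomial time. With $\mathcal{O}(\varepsilon^{-2}\log(p/\varepsilon))$ samples it finds each parent set with probability $1-\varepsilon$. With $\mathcal{O}(p^2\log p)$ samples it recovers every directed edge and every confounded pair. Both bounds are optimal up to the logarithmic factor. Without the perturbation, the problem is NP-hard in the same class of models. For weights of any constant size, no confounding and known noise variance, we give a second polynomial-time algorithm. It applies to all acyclic graphs and to a large class of cyclic graphs, and it needs no stability or eigenvalue condition.
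\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Regulatory networks, markets and social networks contain feedback loops, and their measured variables usually share unmeasured causes. The theory of efficient causal discovery from second moments largely excludes both. Peters and B\"uhlmann \cite{PB14} proved that equal noise variances identify a linear Gaussian SEM on a directed acyclic graph (DAG). Ghoshal and Honorio \cite{GH17} gave an algorithm with polynomial running time and sample complexity, which repeatedly finds and removes a vertex without children. A graph with feedback may have no such vertex. We ask whether equal variances still let us recover the whole graph efficiently, and how many samples this takes.

\paragraph{Our Contribution.}
We use smoothed analysis \cite{ST04}. An adversary chooses the graph and the weights, and each weight is then perturbed independently. Our first three results concern arbitrary bounded-degree graphs with directed cycles and confounding, with at most one edge per pair, and with weak edges.
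\begin{enumerate}[(i)]
\item \emph{A polynomial-time algorithm.} A local search finds each parent set with probability $1-\varepsilon$ from $\mathcal{O}(\varepsilon^{-2}\log(p/\varepsilon))$ samples, when the common noise variance is known (Theorem \ref{thm:rate}). It recovers the entire graph from $\mathcal{O}(p^2\log p)$ samples, even when this variance is unknown (Theorem \ref{thm:exact}). The exponent of the running time does not depend on $d$.
\item \emph{Matching lower bounds.} No estimator improves either sample size by more than the logarithmic factor (Theorem \ref{thm:lower}). Exact recovery therefore takes quadratically many samples, whereas logarithmically many suffice for DAGs.
\item \emph{Worst-case hardness.} Without the perturbation, finding any graph in the class that generates the given distribution is NP-hard, however weak the edges are (Theorem \ref{thm:hard}).
\end{enumerate}
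Our fourth result drops the weakness of the edges, in the absence of confounding.
\begin{enumerate}[(i)]
\setcounter{enumi}{3}
\item \emph{Strong feedback.} An extension of the algorithm of \cite{GH17} recovers the SEM whenever every directed cycle has an edge whose endpoints have no common child in their strongly connected component (Theorems \ref{thm:strong} and \ref{thm:strongsample}).
\end{enumerate}
These results do not settle the problem in full. The bound on the weights in (i) is independent of $p$, but our proof makes it exponentially small in $d^2$. Efficient learning with strong edges on arbitrary graphs remains open.

\paragraph{Our Techniques.}
Every guess of the parent sets implies a noise variance for each vertex, and the true guess makes these variances equal. To leading order, the condition at one vertex is a subset-sum equation in the squared weights of its edges. The leading order is not enough for exact recovery. At some vertices a wrong subset comes within $1/p$ of the target, while the interaction with the guesses at nearby vertices has constant size.

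We show that this interaction creates no bad local minima. If local search stops at a wrong guess, we arrange the wrong vertices in a hierarchy of clusters. A cluster at distance $m$ from the other errors must contain a numerical coincidence of exponentially small size in $m$, since otherwise correcting it would lower the score. Coincidences at non-adjacent vertices have nearly multiplicative probabilities, and these outweigh the number of possible hierarchies.

For strong edges we use an exact identity, which verifies the children of one vertex from the precision matrix. A wrong candidate violates this identity in its quadratic or cubic terms, and hence for almost all weights.

\section{Related Work}

For DAGs with independent noise, the guarantees of \cite{GH17} were followed by those of Chen, Drton and Wang \cite{CDW19}, Gao, Tai and Aragam \cite{GTA22}, and Daskalakis, Kandiros and Yao \cite{DKY25}. The last of these removes the condition number from the sample complexity, with running time $p^{\mathcal{O}(d)}$. All of these methods construct a topological ordering.

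The closest work on cyclic graphs is by Drton, Hollering and Wu \cite{DHW23}. They use algebraic matroids to give sufficient conditions under which equal variances generically distinguish two directed graphs without 2-cycles. Their results concern identifiability, and leave aside running time and sample size. Am\'endola et al.\ \cite{ADDOW20} study the class of mixed graphs used here. They show that these models have the expected dimension, and propose a greedy search. Greedy searches also appear in \cite{PB14,NMEB17}. Other approaches to Gaussian models with cycles or confounding use conditional independence tests \cite{R96} or sparsity-based scores \cite{GYKZ20,KNSK26,APOL26}, and aim at an equivalence class. Yu and Honorio \cite{YH26} study efficient learning in a model with latent confounders. Interventions \cite{HEH12} and non-Gaussian noise \cite{LSRH08,WD23} provide further information, which we do not use. We know of no published polynomial-time algorithm that provably recovers a general bounded-degree cyclic graph from Gaussian observational data, even with weak edges.

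We borrow several ideas. Reading parents from conditional variances is due to \cite{PB14}. Reading edges from the precision matrix and then marginalizing is due to \cite{GH17}. Organizing rare defects into clusters at many scales goes back to Fr\"ohlich and Spencer \cite{FS83}, and is used to analyze decoders in \cite{BH13}.

\section{Preliminaries}

We write $[p]=\{1,\dots,p\}$ and $x_+=\max\{x,0\}$. For a vector or matrix, $|\cdot|_\infty$ is the largest absolute value of an entry.

A \emph{simple mixed graph} $\G$ on $[p]$ joins each pair of distinct vertices by at most one of the edges $u\to v$, $u\leftarrow v$ and $u\leftrightarrow v$. Directed cycles are allowed. Its \emph{skeleton} is the underlying undirected graph, with edge set $\Es$. Degrees, neighbors, distances, connected sets and independent sets refer to the skeleton. The maximum degree is at most $d$, where $d\ge2$. The parents of $v$ form the set $\pi^*_v$, and its children form the set $\phi(v)$. The skeleton and the parent sets determine $\G$.

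A linear SEM on $\G$ with equal noise variances is a random vector $X$ satisfying
\[
X=\mB X+N,\qquad \mathbb{E}N=0,\qquad \mathrm{Cov}(N)=\sigma^2\mW,\qquad W_{vv}=1\quad(v\in[p]).
\]
The \emph{weight} of $u\to v$ is $B_{vu}$. The weight of $u\leftrightarrow v$ is $W_{uv}$, which represents hidden confounding. All other entries of $\mB$ and $\mW-\mI$ vanish. The covariance matrix of $X$ is
\[
\mSig=\sigma^2(\mI-\mB)^{-1}\mW(\mI-\mB)^{-T}.
\]
We assume that $N/\sigma$ is a sub-Gaussian vector with a fixed parameter, so Gaussian noise is included. The learner receives $n$ independent samples, with empirical second-moment matrix $\mSig^n$, and has to find $\G$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$, the sub-Gaussian parameter, and the parameters $\rho$ and $b$ introduced below. The learner knows the parameters in the assumptions. Running times count arithmetic operations.

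\section{Learning SEMs with weak edges}\label{sec:weak}

Fix $\rho\in(0,1/2]$. Let $\cM_{p,d}(\rho,\theta)$ be the class of SEMs as above in which every weight has absolute value in $[\rho\theta,\theta]$. We write the weight of the edge $e$ as $\theta\omega_e$. Throughout this section, $\theta\le\theta_0$ for a sufficiently small constant $\theta_0=\theta_0(d,\rho)$. The proofs allow $\theta_0=\rho^{\mathcal{O}(1)}2^{-\mathcal{O}(d^2)}$.

\begin{assumption}[Weak perturbed edges]\label{ass:weak}
The graph $\G$ is any simple mixed graph of maximum degree at most $d$. The variables $\omega_e$ are independent, satisfy $\rho\le|\omega_e|\le1$, and have densities bounded by $1/\rho$.
\end{assumption}

For example, an adversary may choose values with magnitudes in $[2\rho,1-\rho]$, to which independent uniform noise on $[-\rho,\rho]$ is added. Probabilities are taken over the weights and the samples.

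\subsection{Identifiability}

Thresholding the covariance matrix will reveal the skeleton, so the task is to find the parent sets. An \emph{assignment} $\pi$ gives every vertex $v$ a subset $\pi_v$ of its neighbors. We allow $u\in\pi_v$ and $v\in\pi_u$ to hold together, so that each parent set can be changed on its own.

We now define the noise variances that an assignment implies. Let $\mSig'=\mI+\theta\mS$ be symmetric, with $|\mS|_\infty\le2$. For $\vz\in\R^{\Es}$, let $Z_{vu}=z_{uv}$ if $u\in\pi_v$, and $Z_{vu}=0$ otherwise. Put
\[
\mQ(\vz,\pi,\mS)=\mZ(\mI+\theta\mS)\mZ^T-\mZ\mS-\mS\mZ^T.
\]
Expanding the product gives
\begin{equation}\label{eq:expand}
(\mI-\theta\mZ)\,\mSig'\,(\mI-\theta\mZ)^T=\mI-\theta(\mZ+\mZ^T)+\theta\mS+\theta^2\mQ.
\end{equation}
The left side is the noise covariance that corresponds to the weights $\theta\mZ$. We fit the weights using the edge entries of \eqref{eq:expand}, and take the diagonal as a \emph{residual}:
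\begin{equation}\label{eq:iter}
z^0_{uv}=S_{uv},\qquad z^{k+1}_{uv}=S_{uv}+\theta Q_{uv}(\vz^k,\pi,\mS),\qquad
r^k_v(\pi;\mSig')=\frac{S_{vv}}{\theta}+Q_{vv}(\vz^k,\pi,\mS).
\end{equation}
Thus $1+\theta^2r^k_v$ is the implied noise variance of $v$.

\begin{lemma}[Locality]\label{lem:local}
The iteration \eqref{eq:iter} converges. There is $\eta=C\theta$ such that the following hold for all $0\le k\le\infty$.
\begin{enumerate}[(i)]
\item If $m\ge1$ and $\pi,\pi'$ agree at all vertices at distance less than $m$ from $v$, then $|r^k_v(\pi;\mSig')-r^k_v(\pi';\mSig')|\le\eta^m$.
\item For any other matrix $\mSig''$ of the same form,
$|r^k_v(\pi;\mSig')-r^\infty_v(\pi;\mSig'')|\le\eta^{k+1}+2\theta^{-2}|\mSig'-\mSig''|_\infty$.
\end{enumerate}
\end{lemma}

To allow for an error in $\sigma^2$, let $K=2d+4$. For $|\kappa|\le K$ define
\[
\mSig^\kappa=(1+\kappa\theta^2)\mSig/\sigma^2,\qquad
R_v(\pi,\kappa)=r_v^\infty(\pi;\mSig^\kappa),\qquad R_v(\pi)=R_v(\pi,0).
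\]
Call a function of $\omega\in[-1,1]^{\Es}$ \emph{small} if it is bounded by $C\theta$ and is $C\theta$-Lipschitz with respect to $|\cdot|_\infty$.

\begin{lemma}[Leading terms]\label{lem:lead}
Set $\omega_{uv}=0$ when $u=v$ or $uv\notin\Es$. Then $(\mSig^\kappa-\mI)_{uv}/\theta-\omega_{uv}$ is small, and
\begin{equation}\label{eq:lead}
R_v(\pi,\kappa)=\kappa+\sum_{u\in\pi^*_v}\omega_{uv}^2-\sum_{u\in\pi_v}\omega_{uv}^2+\text{small}.
\end{equation}
Moreover, $|R_v(\pi^*,\kappa)-\kappa|\le|\kappa|/2$, and $\Sigma_{vv}/\sigma^2=1+\theta^2\sum_{u\in\pi_v^*}\omega_{uv}^2+\mathcal{O}(\theta^3)$.
\end{lemma}

In particular, $R_v(\pi^*)=0$. The next lemma says that wrong parent sets rarely have small residuals. It permits a different assignment for each vertex, which we will need in order to treat all scales at once.

\begin{lemma}[Joint anti-concentration]\label{lem:anti}
Suppose that Assumption \ref{ass:weak} holds. Fix $\kappa$ and an independent set $I$. For each $v\in I$, fix $t_v>0$ and an assignment $\pi^{(v)}$ with $\pi^{(v)}_v\ne\pi^*_v$. Then
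\[
\Pr\bigl[\,|R_v(\pi^{(v)},\kappa)|\le t_v\ \text{for all }v\in I\,\bigr]\le\prod_{v\in I}\frac{4t_v}{\rho^2}.
\]
\end{lemma}

\begin{theorem}[Identifiability with a margin]\label{thm:ident}
Suppose that Assumption \ref{ass:weak} holds, $p\ge C$ and $1/p\le\delta\le1/2$. Put $\gamma=c\delta/p$. With probability at least $1-\delta$,
\[
\max_v|R_v(\pi,\kappa)|>\gamma\qquad\text{for all }\pi\ne\pi^*\text{ and all }|\kappa|\le K.
\]
On this event, every SEM in $\cM_{p,d}(\rho,\theta)$ whose covariance matrix $\mSig'$ satisfies $|\mSig'-\mSig|_\infty\le\sigma^2\theta^2\gamma/4$ has graph $\G$, whatever its noise variance.
\end{theorem}

Theorem \ref{thm:ident} leaves a search over exponentially many assignments. Algorithm \ref{alg:search} carries it out locally. It has two positive integer parameters, $m_0$ and $L$. Set
\[
\zeta=\eta^{1/4},\qquad \nu=\zeta^{m_0},\qquad C_1=(d+1)^22^{d+2},\qquad
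\Phi(\pi)=\sum_{v}\bigl(|r_v^{m_0}(\pi;\hSig)|-\nu\bigr)_+ .
\]
A \emph{move} changes an assignment arbitrarily inside one connected set of at most $L$ vertices.

\begin{algorithm}[H]
\caption{Local search over parent sets.}\label{alg:search}
\begin{algorithmic}[1]
\Require An estimate $\hSig$ of $\mSig/\sigma^2$, and integers $m_0,L$.
\State Form the skeleton from the pairs $u\ne v$ with $|\widehat\Sigma_{uv}|\ge\rho\theta/2$.
\State $\pi_v\gets\varnothing$ for all $v$.
\While{some move lowers $\Phi$ by at least $\nu$}
\State Make that move.
\EndWhile
\State \Return the parent sets $\pi$. Edges of the skeleton that $\pi$ does not use are bidirected.
\end{algorithmic}
\end{algorithm}

The following proposition is our main technical result.

\begin{proposition}[Local minima are correct]\label{prop:landscape}
Under Assumption \ref{ass:weak}, there are events $\cE_0,\cE_1,\dots,\cE_p$, determined by the weights, such that
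\[
\Pr[\cE_0]\le p\,C_1^{-L},\qquad \Pr[\cE_v]\le C\nu\quad(v\in[p]),
\]
and the following holds. Outside $\cE_0\cup\cE_v$, for every input with $|\hSig-\mSig/\sigma^2|_\infty\le\theta^2\nu/4$, Algorithm \ref{alg:search} finds the true skeleton and returns $\pi_v=\pi^*_v$. This is so for every starting assignment and every order of moves.
\end{proposition}

\subsection{Statistical guarantees for estimation}

We take $L=\lceil\log_{C_1}(6p/\varepsilon)\rceil$ in the first theorem below, and $L=\lceil\log_{C_1}(6p/\delta)\rceil$ in the second.

\begin{theorem}[Recovery of most parent sets]\label{thm:rate}
Suppose that Assumption \ref{ass:weak} holds and $\sigma$ is known. Let $0<\varepsilon\le1/2$, and let $m_0$ be the least integer with $\nu\le c\varepsilon$. If
\[
n\ge C\theta^{-5}\varepsilon^{-2}\log(p/\varepsilon),
\]
then for each vertex $v$, Algorithm \ref{alg:search} with input $\mSig^n/\sigma^2$ returns $\pi^*_v$ with probability at least $1-\varepsilon$.
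\end{theorem}

When $\sigma$ is unknown, we run Algorithm \ref{alg:search} on each of the matrices
\begin{equation}\label{eq:grid}
\Bigl(1+\frac{j\theta^2\nu}{32}\Bigr)\frac{\mSig^n}{\Sigma^n_{11}},\qquad j\in\mathbb{Z},\quad |j|\le\frac{32(d+2)}{\nu},
\end{equation}
and keep the output of any run that ends with $\Phi=0$.

\begin{theorem}[Exact recovery]\label{thm:exact}
Suppose that Assumption \ref{ass:weak} holds, $p\ge C$ and $3/p\le\delta\le1/2$. Let $m_0$ be the least integer with $\nu\le c\delta/p$. If
\[
n\ge C\theta^{-5}(p/\delta)^2\log(p/\delta),
\]
then this procedure returns $\G$ with probability at least $1-\delta$.
\end{theorem}

For fixed $\theta$, the factors $\varepsilon^{-2}$ and $p^2$ cannot be improved.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let the noise be Gaussian with $\sigma=1$, and let the weights be independent and uniform on $[\theta/2,\theta]$. Put $q=\frac14\min\{1,\,2/(3\theta^2\sqrt n)\}$. For every estimator, each of the following holds for some simple mixed graph of maximum degree two.
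\begin{enumerate}[(i)]
\item The expected number of wrong parent sets is at least $q\lfloor p/3\rfloor$.
\item The probability of exact recovery is at most $(1-q)^{\lfloor p/3\rfloor}$.
\end{enumerate}
\end{theorem}

\section{Learning SEMs with strong edges}\label{sec:strong}

We now allow weights of any constant size. We assume that there is no confounding and that $\sigma=1$ is known. The precision matrix is then $\mOmg=(\mI-\mB)^T(\mI-\mB)$.

Call an edge $j\to i$ \emph{shielding} if $i$ and $j$ have a common child $l$ such that $i,j,l$ lie in one strongly connected component.

\begin{assumption}[Strong perturbed edges]\label{ass:strong}
The graph $\G$ has no bidirected edges, and no directed cycle consists entirely of shielding edges. The weights are independent, lie in $[-b,b]$, and have densities bounded by $1/\rho$.
\end{assumption}

Let $h$ be the length of the longest directed path of shielding edges. We have $h=0$ for every DAG, and for every orientation of a triangle-free graph, such as a grid or a bipartite graph. The matrix $\mI-\mB$ is invertible almost surely, and we assume nothing else about its spectrum.

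\begin{proposition}\label{prop:column}
Let $J=\phi(j)$. Then $\mOmg_{J,j}=-(\mI-\mB_{J,J}^T)\mB_{J,j}$ and $\Omega_{jj}=1+\|\mB_{J,j}\|_2^2$.
\end{proposition}

So once the edges \emph{among} the children of $j$ are known, the first identity gives the weights out of $j$, and the second checks the guess of $J$. The more distant descendants of $j$ play no role, even if they lead back to $j$. Algorithm \ref{alg:peel} applies this test repeatedly. The case $J=\varnothing$ is the test for terminal vertices in \cite{GH17}. Call a set \emph{closed} if it contains all remaining children of its members.

\begin{algorithm}[H]
\caption{Learning one column at a time.}\label{alg:peel}
\begin{algorithmic}[1]
\Require An estimate $\hSig$ of $\mSig$, and a tolerance $\tau\ge0$.
\State $V\gets[p]$ and $\hB\gets\mathbf{0}$.
\While{$V\ne\varnothing$}
\State $\hOmg\gets(\hSig_{V,V})^{-1}$, $\hB_{V,V}\gets\mathbf 0$, $F\gets\varnothing$, and $M_j\gets\{i\in V\setminus\{j\}:|\widehat\Omega_{ij}|>\tau\}$ for $j\in V$.
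\While{$F$ has no nonempty closed subset}\Comment{one round}
\ForAll{$j\in V\setminus F$, in parallel}
\State For $J\subseteq M_j$ with $|J|\le d$, put $\vx_J=-(\mI-\hB_{J,J}^T)^{-1}\hOmg_{J,j}$.
\State Look for a smallest $J$ with $\bigl|1+\|\vx_J\|_2^2-\widehat\Omega_{jj}\bigr|\le\tau$.
\State If one exists, record it as the children of $j$, set $\hB_{J,j}\gets\vx_J$, and add $j$ to $F$.
\EndFor
\EndWhile
\State Let $T$ be the largest closed subset of $F$, and set $V\gets V\setminus T$.
\State\label{line:last} For $j\in V$ and $J=M_j\cap T$, set $\hB_{J,j}\gets-(\mI-\hB_{J,J}^T)^{-1}\hOmg_{J,j}$.
\EndWhile
\State \Return $\hB$, with entries of magnitude at most $\tau$ set to zero.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strong}
Under Assumption \ref{ass:strong}, Algorithm \ref{alg:peel} with input $\mSig$ and $\tau=0$ returns $\mB$ almost surely.
\end{theorem}

\subsection{Statistical guarantees for estimation}

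\begin{theorem}\label{thm:strongsample}
Suppose that Assumption \ref{ass:strong} holds and $0<\delta\le1/2$. There is a tolerance $\tau=(c\delta/p)^{C}$ such that, if $n\ge(Cp/\delta)^{C(h+1)}$, then Algorithm \ref{alg:peel} with input $\mSig^n$ recovers $\G$ with probability at least $1-\delta$.
\end{theorem}

For bounded $h$, this sample size is polynomial in $p$. It does not depend on the variances of the variables or on the condition number of $\mSig$.

\section{Computational complexity}

Treat $d,\rho,\theta$ and $b$ as constants. Forming $\mSig^n$ takes $\mathcal{O}(np^2)$ operations. In Algorithm \ref{alg:search}, one evaluation of $\Phi$ costs $\mathcal{O}(pm_0)$, and there are at most $pC_1^L$ moves. For accurate inputs we have $\Phi\le Cp$ by Lemma \ref{lem:lead}, so the search can be cut off after $Cp/\nu$ steps. Up to logarithmic factors, the search therefore costs $\mathcal{O}(p^4\varepsilon^{-2})$ in Theorem \ref{thm:rate}. All the runs in Theorem \ref{thm:exact} together cost $\mathcal{O}(p^6\delta^{-3})$, again up to logarithmic factors. Algorithm \ref{alg:peel} performs at most $p$ inversions of large matrices, each followed by at most $h+1$ rounds, and costs $\mathcal{O}(p^4)$. We have not tried to optimize these exponents.

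The perturbation is needed for computation as well as for identifiability. The next theorem holds even though the learner may return any graph that fits.

\begin{theorem}[Worst-case hardness]\label{thm:hard}
Let $d=15$ and $\rho=1/5$, and fix any sufficiently small rational $\theta>0$. Consider the SEMs in $\cM_{p,d}(\rho,\theta)$ with $\sigma=1$. It is NP-hard to decide whether a given rational matrix is the covariance matrix of such an SEM. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, given polynomially many Gaussian samples from an arbitrary such SEM, returns with probability $2/3$ the graph of one with the same covariance matrix.
\end{theorem}

\appendix
\section{Detailed Proofs}

By rescaling, we take $\sigma=1$ in all proofs. For the results of Section \ref{sec:weak} we decrease $\theta_0$ finitely many times, each time as a function of $d$ and $\rho$ only.

\begin{proof}[Proof of Lemma \ref{lem:local}]
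Each row of $\mZ$ has at most $d$ nonzero entries. So there is $C_0=C_0(d)\ge1$ such that, on the region $|\vz|_\infty\le3$ and $|\mS|_\infty\le2$, every $Q_{uv}$ is bounded by $C_0$ and is $C_0$-Lipschitz in each of $\vz$ and $\mS$. Take $C_0\theta\le1/4$. Then the update in \eqref{eq:iter} maps the ball $|\vz|_\infty\le3$ into itself, and is a contraction with factor $C_0\theta$. It has a unique fixed point $\vz^\infty$ in this ball, and
\begin{equation}\label{eq:tail}
|\vz^{k'}-\vz^k|_\infty\le2(C_0\theta)^{k+1}\qquad(k\le k'\le\infty).
\end{equation}
Put $\eta=4C_0^2\theta$.

(i) The entry $Q_{uv}$ depends on $\pi$ only through $\pi_u$ and $\pi_v$, and on $\vz$ only through the edges at $u$ or $v$. By induction, for an edge $e$ at $v$, the value $z^k_e$ depends only on the parent sets within distance $k$ of $v$. Hence the iterates for $\pi$ and $\pi'$ agree on these edges up to step $m-1$. By \eqref{eq:tail}, they differ by at most $4(C_0\theta)^m$ afterwards. Since $\pi_v=\pi'_v$, the residuals differ by at most $4C_0(C_0\theta)^m\le\eta^m$.

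(ii) Write $\mSig''=\mI+\theta\mS''$. The fixed-point equation shows that $\vz^\infty$ is $3$-Lipschitz in $\mS$. So replacing $\mS$ by $\mS''$ changes $r_v^\infty$ by at most $(\theta^{-1}+4C_0)|\mS-\mS''|_\infty\le2\theta^{-2}|\mSig'-\mSig''|_\infty$. By \eqref{eq:tail}, also $|r_v^k-r_v^\infty|\le\eta^{k+1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:lead}]
Use the matrix norm given by the largest absolute row or column sum. It is submultiplicative, and $\mB$, $\mB^T$ and $\mW-\mI$ have norm at most $d\theta$. Expand $(\mI-\mB)^{-1}$ in its Neumann series. The part of $\mSig$ that is linear in the weights is $\mB+\mB^T+\mW-\mI=(\theta\omega_{uv})$. The part of degree $j$ is a sum of $2j+1$ products. Each product has norm at most $(d\theta)^j$ and is $j(d\theta)^j$-Lipschitz in $\omega$. Put $\mS^\kappa=(\mSig^\kappa-\mI)/\theta=\mS^0+\kappa\theta\mSig$. Summing over $j\ge2$ shows that $S^\kappa_{uv}-\omega_{uv}$ is small.

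The fixed point for $\mS^\kappa$ is $C$-Lipschitz in $\omega$. So for every $\pi$ we have $z^\infty_{uv}=S^\kappa_{uv}+\theta Q_{uv}=\omega_{uv}+\text{small}$. Substituting this into the definition of $\mQ$ gives
\begin{equation}\label{eq:Qvv}
Q_{vv}(\vz^\infty,\pi,\mS^\kappa)=-\sum_{u\in\pi_v}\omega_{uv}^2+\text{small}.
\end{equation}

Now take $\pi=\pi^*$, $\vz=\omega$ and $\mSig'=\mSig$ in \eqref{eq:expand}. The left side is $\mW$. Since $\G$ is simple, $W_{uv}+B_{uv}+B_{vu}=\theta\omega_{uv}$ on every edge. The edge entries of \eqref{eq:expand} therefore say that $\omega$ is the fixed point, and the diagonal entries say that $R_v(\pi^*)=0$. With \eqref{eq:Qvv}, this gives
\[
S^0_{vv}/\theta=\sum_{u\in\pi^*_v}\omega_{uv}^2+\text{small},
\]
which is the claim about $\Sigma_{vv}$. Since $S^\kappa_{vv}/\theta=S^0_{vv}/\theta+\kappa\Sigma_{vv}$, we also obtain \eqref{eq:lead}. Finally, $|\mS^\kappa-\mS^0|_\infty\le2|\kappa|\theta$. Hence $R_v(\pi^*,\kappa)=\kappa\Sigma_{vv}+\mathcal{O}(|\kappa|\theta)$, which is within $|\kappa|/2$ of $\kappa$.
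\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:anti}]
For each $v\in I$, choose an edge $e(v)$ from $v$ to a vertex in the symmetric difference of $\pi^{(v)}_v$ and $\pi^*_v$. Since $I$ is independent, $e(v)$ touches no other vertex of $I$. Fix the weights of all other edges, and fix a sign for each $\omega_{e(v)}$. Use the coordinates $y_v=\omega_{e(v)}^2\in[\rho^2,1]$. By \eqref{eq:lead},
\[
\Psi_v(y):=R_v(\pi^{(v)},\kappa)=\pm y_v+\text{constant}+g_v(y),
\]
where $g_v$ has Lipschitz constant at most $C\theta/(2\rho)\le1/2$. Therefore $|\Psi(y)-\Psi(y')|_\infty\ge|y-y'|_\infty/2$. The inverse of $\Psi$ is $2$-Lipschitz on the image, so it multiplies Lebesgue measure by at most $2^{|I|}$. The preimage of $\prod_v[-t_v,t_v]$ thus has volume at most $\prod_v4t_v$. Each of the $2^{|I|}$ sign patterns contributes at most $(2\rho^2)^{-|I|}$ to the density of $y$. Multiplying these bounds proves the lemma.
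\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
By Lemma \ref{lem:local}(ii), $R_v$ is $4$-Lipschitz in $\kappa$. So if the first claim fails, there are $\pi\ne\pi^*$ and $\kappa\in\gamma\mathbb{Z}\cap[-K,K]$ with $\max_v|R_v(\pi,\kappa)|\le5\gamma$. Let $D=\{v:\pi_v\ne\pi_v^*\}$, and let $I$ be a maximal independent subset of $D$, of size $i\ge1$. Every vertex of $D$ lies in $I$ or is adjacent to it. So there are at most $(p\,2^{d(d+1)})^i$ pairs $(I,\pi)$. By Lemma \ref{lem:anti}, for fixed $\kappa$ and $i$ the failure probability is at most
\[
\bigl(20\,p\,2^{d(d+1)}\gamma/\rho^2\bigr)^i\le(\delta/100)^i,
\]
when $c$ is small enough.

The sizes $i\ge\sqrt p$ contribute at most $(2K/\gamma+1)\cdot2(\delta/100)^{\sqrt p}\le\delta/2$ for large $p$.

If $i<\sqrt p$, then $|D|<(d+1)\sqrt p$. So some vertex $v$ is at distance at least $m=\lfloor\frac12\log_{d+1}p\rfloor$ from $D$. Taking $\eta\le(d+1)^{-6}$, we get $\eta^m\le(d+1)^6p^{-3}\le\gamma$ for large $p$. Lemmas \ref{lem:local} and \ref{lem:lead} now give $|\kappa|/2\le|R_v(\pi^*,\kappa)|\le6\gamma$. Only $25$ grid points satisfy this, and they contribute at most $25\cdot2\delta/100=\delta/2$. This proves the first claim.

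For the second claim, let the other SEM have noise variance $1/\lambda$ and parent sets $\pi'$. Apply Lemma \ref{lem:lead} to both models. Comparing their $(1,1)$ entries shows that $\lambda=1+\kappa\theta^2$ with $|\kappa|\le K$. Then $|\lambda\mSig'-\mSig^\kappa|_\infty\le\theta^2\gamma/2$, and comparing off-diagonal entries shows that the skeletons agree. The residuals of $\pi'$ computed from $\lambda\mSig'$ vanish. So $\max_v|R_v(\pi',\kappa)|\le\gamma$ by Lemma \ref{lem:local}(ii), which forces $\pi'=\pi^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:landscape}]
The skeleton is correct by Lemma \ref{lem:lead}. Write $\widehat r_x(\pi)=r_x^{m_0}(\pi;\hSig)$. By Lemma \ref{lem:local}(ii),
\begin{equation}\label{eq:noise}
|\widehat r_x(\pi)-R_x(\pi)|\le\eta^{m_0+1}+\nu/2\le\nu\qquad\text{for all }x\text{ and }\pi.
\end{equation}
Let $\pi$ be an assignment at which the algorithm stops, and let $D=\{x:\pi_x\ne\pi_x^*\}$. For $\cC\subseteq D$, let $\pi^{\cC}$ agree with $\pi$ on $\cC$ and with $\pi^*$ elsewhere.

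\emph{Step 1: clusters.} For $m\ge1$, link two vertices of $D$ if their distance is less than $m$. Call the resulting components \emph{$m$-clusters}. The $1$-clusters are single vertices, and every $m$-cluster is at distance at least $m$ from the rest of $D$.

For an $m$-cluster $\cC$ and $i\le m$, let $n_i$ be the number of $i$-clusters inside $\cC$. Define its \emph{span} $\ell$ and a second quantity $t$ by
\[
\ell=\sum_{i=1}^mn_i,\qquad t=n_1+\sum_{i=2}^m(n_i-1)\le\ell.
\]
Merging the clusters level by level gives a spanning tree on $\cC$ with $n_i-1$ links of length at least $i$, for each $i\le m$. Its total length is $t-1$. Replacing the links by shortest paths shows that $\cC$ lies in a connected set of at most $t$ vertices.

\emph{Step 2: witnesses.} Call $x$ a \emph{witness} of an $m$-cluster $\cC$ if $x\in\cC$ and $|R_x(\pi^{\cC})|\le6\zeta^m$. We claim that every $m$-cluster with $m\le m_0$ and span at most $L$ has a witness.

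Let $\pi'$ be obtained from $\pi$ by restoring the true parent sets on $\cC$. By Step 1, this is a move. We compare $\Phi(\pi)$ and $\Phi(\pi')$ term by term, using Lemma \ref{lem:local}(i), \eqref{eq:noise} and $R_x(\pi^*)=0$.

For $x\in\cC$, the old term is at least $|R_x(\pi^{\cC})|-\eta^m-2\nu$, and the new term is at most $\eta^m$.

For $x$ at distance $a\ge1$ from $\cC$, the term changes by at most $\eta^a$. If $a<m$, then $x$ is at distance at least $m-a$ from $D\setminus\cC$, so the new term is at most $\eta^{m-a}$. In all cases, the term increases by at most $\eta^{\max\{a,m-a\}}\le\eta^{a/2+m/4}$. There are at most $|\cC|d^a$ such vertices. Taking $d\sqrt\eta\le1/2$, the total increase outside $\cC$ is at most $|\cC|\zeta^m$.

The move lowers $\Phi$ by less than $\nu$, and $\nu\le\zeta^m$. Hence
\[
\sum_{x\in\cC}|R_x(\pi^{\cC})|\le|\cC|(2\eta^m+2\nu+\zeta^m)+\nu\le6|\cC|\zeta^m,
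\]
and the claim follows.

\emph{Step 3: an independent set of witnesses.} Let $m\le m_0$, and let $U$ be a union of $m$-clusters, each of span at most $L$. Now let $n_i$ count the $i$-clusters in $U$. All these clusters have witnesses, by Step 2. For $x\in U$, let $\mu(x)$ be the largest $i\le m$ such that $x$ is a witness of its $i$-cluster. We have $\mu(x)\ge1$, because $1$-clusters are single vertices.

If $m\ge2$, pick in every $2$-cluster of $U$ a vertex that maximizes $\mu$. The picked vertices are pairwise non-adjacent. If $m=1$, pick nothing. Extend the picked vertices to a maximal independent subset $I$ of $U$. Then $|I|\ge n_1/(d+1)$. For $2\le i\le m$, every $i$-cluster in $U$ contains a picked vertex with $\mu\ge i$. Therefore some vertex of $I$ has $\mu=m$, and
\begin{equation}\label{eq:mass}
\sum_{x\in I}\mu(x)\ge\frac{n_1}{d+1}+\sum_{i=2}^mn_i.
\end{equation}

Call $(U,\pi|_U,I,\mu)$ a \emph{record}. The $\mu(x)$-cluster $\cC_x$ that contains $x$ can be computed from $U$ alone. So the record determines the event
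\[
|R_x(\pi^{\cC_x})|\le6\zeta^{\mu(x)}\qquad\text{for all }x\in I,
\]
which involves only the weights. We say that the record \emph{occurs} when this event holds. By Lemma \ref{lem:anti}, a fixed record occurs with probability at most $\prod_{x\in I}C_2\zeta^{\mu(x)}$, where $C_2=24/\rho^2$.

\emph{Step 4: every error produces a record.} Suppose first that, for some $m\le m_0$, an $m$-cluster has span greater than $L$. Take the least such $m$, which is at least $2$. The $(m-1)$-clusters inside this cluster have spans at most $L$, and their spans sum to at least $L$. Start with one of them. Repeatedly add another within distance $m-1$ of those already chosen, until the total span first reaches $L$. The total is then less than $2L$.

Each chosen cluster has span at least $m-1$, which pays for the path that joins it to the earlier ones. So their union $U$ lies in a connected set of at most $4L$ vertices. By Step 3, a record on $U$ occurs with $\sum_{I}\mu\ge L/(d+1)$. Let $\cE_0$ be the event that some record with these two properties occurs.

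Otherwise, all $m_0$-clusters have span at most $L$. If $v\in D$, apply Step 3 to the $m_0$-cluster $U$ of $v$, and let $t$ be as in Step 1. We obtain an occurring record with the following properties. The set $U$ contains $v$ and lies in a connected set of at most $t$ vertices. Some $x_0\in I$ has $\mu(x_0)=m_0$. By \eqref{eq:mass},
\[
\sum_{x\in I\setminus\{x_0\}}\mu(x)\ge\frac{n_1}{d+1}-1+\sum_{i=2}^{m_0}(n_i-1)\ge\frac{t}{d+1}-1.
\]
Let $\cE_v$ be the event that, for some $t\ge1$, a record with these properties occurs. Outside $\cE_0\cup\cE_v$ we have $v\notin D$.

\emph{Step 5: the union bound.} A given vertex lies in at most $(d+1)^{2t}$ connected sets of at most $t$ vertices, since each such set is traced by a walk of $2t$ steps that may pause. Including the choices of $U$, $\pi|_U$, $I$ and $x_0$ gives at most $C_1^t$ possibilities. Take $\theta_0$ so small that
\[
C_2\sum_{j\ge1}\zeta^{j/2}\le1\qquad\text{and}\qquad\zeta^{1/(2d+2)}\le C_1^{-5}.
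\]
For any finite set $I'$ and any real $y$, summing over $\mu:I'\to\{1,2,\dots\}$ gives
\[
\sum_{\mu:\ \sum\mu\ge y}\ \prod_{x\in I'}C_2\zeta^{\mu(x)}\le\zeta^{y_+/2}\Bigl(C_2\sum_{j\ge1}\zeta^{j/2}\Bigr)^{|I'|}\le\zeta^{y_+/2}.
\]
Consequently,
\[
\Pr[\cE_0]\le p\,C_1^{4L}\zeta^{L/(2d+2)}\le p\,C_1^{-L},\qquad
\Pr[\cE_v]\le C_2\zeta^{m_0}\sum_{t\ge1}C_1^{\,t-5(t-d-1)_+}\le C\nu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Each $X_v$ is sub-Gaussian with parameter at most $C$. By Bernstein's inequality \cite[Theorem 2.8.1]{V18} and a union bound, for $0<s\le1$,
\begin{equation}\label{eq:conc}
\Pr\bigl[|\mSig^n-\mSig|_\infty>s\bigr]\le2p^2e^{-cns^2}.
\end{equation}
The choice of $m_0$ gives $\nu\ge c\zeta\varepsilon$, and we have $\zeta^2\ge\theta$. So for $s=\theta^2\nu/4$ and the stated $n$, the right side of \eqref{eq:conc} is at most $\varepsilon/3$. By Proposition \ref{prop:landscape}, the events $\cE_0$ and $\cE_v$ also have probability at most $\varepsilon/3$ each.
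\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Apply Theorem \ref{thm:ident} with $\delta/3$, and choose $c$ so that $2\nu\le\gamma$. By Proposition \ref{prop:landscape}, the union of $\cE_0,\dots,\cE_p$ has probability at most $\delta/6+Cp\nu\le\delta/3$. By \eqref{eq:conc}, we have $|\mSig^n-\mSig|_\infty\le\theta^2\nu/16$ except with probability $\delta/3$. Assume that none of these three failures happens.

Lemma \ref{lem:lead} gives $|\Sigma^n_{11}-1|\le(d+1)\theta^2$. So each matrix in \eqref{eq:grid} equals $(1+\kappa\theta^2)\mSig^n$ for some $|\kappa|\le K$, and lies within $\theta^2\nu/8$ of $\mSig^\kappa$. In particular, every run finds the true skeleton.

One of the matrices has $|\kappa|\le\nu/32$, and therefore lies within $\theta^2\nu/4$ of $\mSig$. That run returns $\pi^*$, and it ends with $\Phi=0$ by \eqref{eq:noise}. Conversely, suppose that a run ends at $\pi$ with $\Phi=0$. Lemma \ref{lem:local}(ii) gives $\max_v|R_v(\pi,\kappa)|\le2\nu\le\gamma$. Hence $\pi=\pi^*$ by Theorem \ref{thm:ident}.
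\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\lfloor p/3\rfloor$ disjoint paths on vertices $s,a,s'$. Independently make each one either $s\to a\leftrightarrow s'$ or $s\leftrightarrow a\leftarrow s'$, with equal probability. Reveal the weight $x$ of $sa$ and the weight $y$ of $as'$ to the estimator.

In both cases, $X_s$ and $X_{s'}$ are independent standard normal variables, and the conditional mean of $X_a$ is $xX_s+yX_{s'}$. The conditional variance is $1-y^2$ in the first case and $1-x^2$ in the second. The Kullback--Leibler divergence per sample is at most $(x^2-y^2)^2$. By Pinsker's inequality, the total variation distance for $n$ samples is at most $\sqrt{2n}\,\theta|x-y|$.

This distance is below $1/2$ when $|x-y|\le1/(3\theta\sqrt n)$, an event of probability at least $4q$. So the Bayes error on each path is at least $q$. The paths are independent, so both claims hold on average over the graph. Each therefore holds for some graph.
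\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:column}]
Expanding $\mOmg$ gives $\Omega_{jj}=1+\sum_lB_{lj}^2$ and
\begin{equation}\label{eq:omega}
\Omega_{ij}=-B_{ij}-B_{ji}+\sum_lB_{li}B_{lj}\qquad(i\ne j).
\end{equation}
For $i\in\phi(j)$ we have $B_{ji}=0$, since $\G$ is simple. Only $l\in\phi(j)$ contributes to the sum.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strong}]
We show by induction that $V$ contains all parents of its members, and that every accepted column is correct. The first property means that $X_V$ follows the SEM on the induced subgraph. In what follows, $\mOmg$ and $\phi$ refer to that subgraph.

Regard the weights as indeterminates. A nonzero rational function of them is nonzero almost surely, and only finitely many functions arise below. For adjacent $i$ and $j$, the polynomial \eqref{eq:omega} is nonzero. So $\phi(j)\subseteq M_j$. Also $|M_j|\le d^2$, since its members are within distance two of $j$.

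Consider a test of $(j,J)$. Let $\mH$ be $\mB_{J,J}$ with the columns outside $F$ set to zero. The test evaluates
\[
f=1+\|\vx\|_2^2-\Omega_{jj},\qquad\text{where }\vx=-\mOmg_{J,j}+\mH^T\vx.
\]
The polynomial $\det(\mI-\mH)$ has constant term $1$. So $f$ is a rational function with a power series at zero. Call $j$ \emph{ready} if $F$ contains every $i\in\phi(j)$ that shares a child with $j$. If $j$ is ready and $J=\phi(j)$, then $\mH=\mB_{J,J}$. Proposition \ref{prop:column} then gives $f=0$ and $\vx=\mB_{J,j}$.

Call the test \emph{bad} if $J\not\supseteq\phi(j)$ or $j$ is not ready. We claim that $f$ is a nonzero function for every bad test. The linear part of $x_i$ is $B_{ij}+B_{ji}$, so the quadratic part of $f$ is
\[
\sum_{i\in J\cap\pi_j^*}B_{ji}^2-\sum_{i\in\phi(j)\setminus J}B_{ij}^2.
\]
This is nonzero unless $J$ contains all children of $j$ and none of its parents. In that remaining case, for $i\in\phi(j)$, the quadratic part of $x_i$ is zero if $i\in F$, and is $-\sum_lB_{li}B_{lj}$ otherwise. The cubic part of $f$ is then
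\[
-2\sum_{i\in\phi(j)\setminus F}\ \sum_{l\in\phi(i)\cap\phi(j)}B_{ij}B_{li}B_{lj},
\]
which is nonzero because $j$ is not ready. This proves the claim. Almost surely, then, each round accepts exactly the ready vertices, and the smallest passing set for such a vertex is $\phi(j)$.

Take a strongly connected component of the induced subgraph with no outgoing edges. It is also a strongly connected component of $\G$, and it contains all remaining children of its vertices. A vertex in it is ready once the heads of all its outgoing shielding edges are in $F$. So the whole component enters $F$ within $h+1$ rounds, unless the inner loop has already stopped. In either case, $T$ is a nonempty closed set.

No vertex of $T$ is a parent of a vertex in $V\setminus T$. So $V\setminus T$ again contains all parents of its members. For $j\in V\setminus T$ and $J=M_j\cap T$, every common child of $j$ and a vertex of $J$ lies in $J$. Equation \eqref{eq:omega} thus gives $\mOmg_{J,j}=-(\mI-\mB_{J,J}^T)\mB_{J,j}$, and line \ref{line:last} is correct.
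\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strongsample}]
We first record an elementary bound. If $g$ is a nonzero polynomial in the weights, with integer coefficients and degree at most $k$, then
\begin{equation}\label{eq:ball}
\Pr\bigl[|g|<s^k\bigr]\le2ks/\rho\qquad(0<s\le1).
\end{equation}
This is clear for constant $g$. Otherwise, view $g$ as a polynomial of degree $k'\ge1$ in one variable. By induction, its leading coefficient has magnitude at least $s^{k-k'}$, except with probability $2(k-k')s/\rho$. Given the other variables, the chosen variable is within $s$ of one of the $k'$ complex roots with probability at most $2k's/\rho$. This proves \eqref{eq:ball}.

Consider the following nonzero integer polynomials from the previous proof:
\begin{itemize}
\item the weights, and the entries $\Omega_{ij}$ for adjacent $i$ and $j$;
\item the determinants of the matrices $\mI-\mH$, and of the matrices $\mI-\mB_{J,J}$ in line \ref{line:last};
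\item the numerators $\det(\mI-\mH)^2f$ of the bad tests.
\end{itemize}
Each has degree at most $k=d^2+2d+2$. Each depends on $V$, $F$ and $J$ only through the vertices within distance three of $j$. So there are at most $Cp$ of them over all possible executions. By \eqref{eq:ball}, with probability at least $1-\delta/2$ they all have magnitude at least $\beta=(c\delta/p)^k$.

On this event there is a constant $C_3\ge1$ with the following properties. Every inverse above has norm at most $C_3/\beta$, by Cramer's rule. Every bad test has $|f|\ge\beta/C_3$. If the inputs to a test or to line \ref{line:last} are perturbed entrywise by $\xi\le\beta/C_3$, then its outputs change by at most $C_3\beta^{-3}\xi$.

Take $\tau=\beta/(2C_3)$, and suppose that all the precision matrices are estimated with entrywise error at most
\[
\xi=\tfrac12\tau\,(C_3\beta^{-3})^{-(h+2)}.
\]
Each outer iteration starts afresh, and has at most $h+1$ rounds followed by line \ref{line:last}. By induction, all computed quantities have error at most $\tau/2$. Hence each $M_j$ contains $\phi(j)$ and lies within distance two of $j$, all bad tests fail, and the correct tests of ready vertices pass. The final thresholding returns the true support.

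It remains to estimate the precision matrices. Let $\mathbf{N}$ be the empirical second-moment matrix of the noise. By \cite[Theorem 4.6.1]{V18}, for $n\ge C(p+\log(1/\delta))$, with probability at least $1-\delta/2$,
\[
\|\mathbf{N}-\mI\|_2\le C\sqrt{(p+\log(1/\delta))/n}\le1/2.
\]
For every set $V$ that contains all parents of its members,
\[
(\mSig^n_{V,V})^{-1}=(\mI-\mB_{V,V})^T(\mathbf{N}_{V,V})^{-1}(\mI-\mB_{V,V}),
\]
and $\|\mI-\mB_{V,V}\|_2\le1+db$. So $n\ge C(p+\log(1/\delta))/\xi^2$ gives error at most $\xi$ for all such $V$ at once. This bound on $n$ has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We reduce from cubic monotone one-in-three satisfiability, which is NP-complete \cite{MR01}. Each clause consists of three variables, each variable occurs in three clauses, and a solution makes exactly one variable in every clause true.

Put $\alpha=\theta/4$. For $i\in\{0,1\}$, define
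\[
\beta_i=\alpha-(2+i)\alpha^2,\qquad q_i=(1+\alpha^2)\beta_i^2-2\alpha\beta_i.
\]
Then $q_i=-\alpha^2+\mathcal{O}(\alpha^3)$, and $q_0-q_1=\alpha^4(-5+2\alpha-5\alpha^2)\ne0$.

Create vertices $a,s_0,s_1$ for each variable, and a vertex $w$ for each clause. Define a symmetric matrix by
\[
\Sigma_{s_is_i}=1,\qquad \Sigma_{aa}=1+\alpha^2,\qquad \Sigma_{as_i}=\alpha,\qquad \Sigma_{ww}=1-2q_0-q_1.
\]
When the variable occurs in $w$, set $\Sigma_{wa}=\alpha$ and $\Sigma_{ws_i}=(2+i)\alpha$. When distinct clauses $w$ and $w'$ share a variable, set $\Sigma_{ww'}=2\alpha$. All other entries are zero. The off-diagonal support has maximum degree at most $15$, and $\mSig$ is positive definite for small $\theta$.

Suppose that a solution exists. For a variable with value $i$, put $B_{as_i}=\alpha$, and put $B_{wa}=\beta_i$ for each of its clauses. Let $\mW=(\mI-\mB)\mSig(\mI-\mB)^T$. Direct computation gives $W_{as_i}=0$ and $W_{aa}=1$, and
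\begin{equation}\label{eq:gadget}
W_{wa}=\beta_i-B_{wa}=0,\qquad W_{ww}=\Sigma_{ww}+q_{i_1}+q_{i_2}+q_{i_3},
\end{equation}
where $i_1,i_2,i_3$ are the values of the variables in $w$. Exactly one of them equals $1$, so $W_{ww}=1$. The matrix $\mW$ vanishes outside the support of $\mSig$. On the remaining pairs of the support, $W_{uv}=\Sigma_{uv}+\mathcal{O}(\theta^2)$, and we make these pairs bidirected edges. All weights lie in $[\theta/5,\theta]$. So $\mSig$ comes from an SEM in the class.

Conversely, take any SEM in the class with covariance matrix $\mSig$. By Lemma \ref{lem:lead}, its skeleton is the off-diagonal support of $\mSig$, and its parent sets satisfy
\[
\sum_{u\in\pi_v^*}\Sigma_{uv}^2=\Sigma_{vv}-1+\mathcal{O}(\theta^3).
\]
So the vertices $s_i$ have no parents. At a clause, the right side is $3\alpha^2+\mathcal{O}(\theta^3)$. Its three neighbors of type $a$ contribute $\alpha^2$ each, and every other neighbor contributes at least $4\alpha^2$. Its parents are therefore exactly those three vertices. Each vertex $a$ has exactly one parent. This parent cannot be a clause, since the graph is simple, so it is $s_i$ for some $i$.

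Give the variable this value $i$. The conditions $W_{as_i}=0$ and $W_{wa}=0$ force $B_{as_i}=\alpha$ and $B_{wa}=\beta_i$. By \eqref{eq:gadget} and $q_0\ne q_1$, the condition $W_{ww}=1$ says that exactly one variable in $w$ is true. This proves the first statement.

For the second, sample from $\mathcal{N}(0,\mSig)$ to the polynomial precision that the learner reads. Run the learner, read the values of the variables from its graph, and check them. If a solution exists, this finds one with probability at least $1/2$. Hence $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\end{document}
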